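# On a finite difference proof of the singular value decay for Sobolev kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D\subset\mathbb R^d$ be a bounded open set with the cone condition, for instance a bounded Lipschitz domain, and let $\kappa\in L^2(\Omega,H^s(D))$ with $s\ge0$. We give a short proof that the squared singular values of $\kappa$ satisfy $\sum_n n^{2s/d}\lambda_n\le C(D,s)\|\kappa\|^2_{L^2(\Omega,H^s(D))}$. This contains the theorem of Griebel and Li, namely the rate $\mathcal O(n^{-1-2s/d})$ for $\lambda_n$ and the rate $\mathcal O(M^{-s/d})$ for the $M$-term truncation error. The proof averages one finite difference over a small cone. It uses no extension operator, mesh, polynomial approximation, Fourier analysis or Weyl law. The same lemma yields the estimates for the spaces $\dot H^s(D)$ of an invertible Laplacian on $D$.

**Keywords:** singular values, bivariate functions, Karhunen-Loève expansion, finite differences, cone condition

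## 1 Introduction

The singular values $\sqrt{\lambda_n}$ of a function $\kappa(y,x)$ on $\Omega\times D$ determine how well it is approximated in $L^2$ by sums of products. In particular, they govern the truncation of the Karhunen-Loève (KL) expansion of a random field. For a bounded Lipschitz domain $D\subset\mathbb R^d$ and $s\ge0$, the main theorem of Griebel and Li [8, Theorem 3.2] states that

$$\lambda_n\le C(D,s)\,\|\kappa\|^2_{L^2(\Omega,H^s(D))}\,n^{-1-\frac{2s}{d}}.\tag{1.1}$$

They deduce the truncation rate $\mathcal O(M^{-s/d})$. For the spaces $\dot H^s(D)$ defined by powers of the Laplacian, they also obtain $\sum_n n^{2s/d}\lambda_n<\infty$.

We first recall the known proofs. Estimates on an interval in terms of differences of the kernel go back to Smithies [15]. On a cube, estimates of the form (1.1) are due to Birman and Solomyak [2]; see [16, Proposition 2.3] for a statement with integer $s>d/2$. Griebel and Li pass from $D$ to a cube by Stein's extension theorem and compare with a differential operator there.

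The simplest earlier argument known to us is that of Griebel and Harbrecht [6], reproduced in [7, Section 2.3]. They take a finite element projection $P_M$ of rank $M$ with

$$\|v-P_Mv\|_{L^2(D)}\le CM^{-s/d}\|v\|_{H^s(D)}\tag{1.2}$$

and compare the truncated expansion with $P_M\kappa$. That deduction is brief, but the rate comes entirely from the quoted estimate (1.2). Proving (1.2) takes the Bramble-Hilbert lemma together with either a quasi-uniform triangulation of $D$ or, on a general Lipschitz domain, an extension theorem. One may replace the finite elements by Fourier series on a larger cube, but this again needs the extension theorem. Table 1 lists these ingredients.

*Table 1: Proofs of the rate (1.1) and the tools on which they rest.*

| reference | domain | tools |
|---|---|---|
| [2] | cube | piecewise polynomial approximation |
| [8] | Lipschitz | Stein's extension theorem, fractional powers of Sturm-Liouville operators, minmax principle, approximation numbers |
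| [6, 7] | sufficiently smooth | quasi-uniform triangulations, Bramble-Hilbert lemma, comparison with Galerkin eigenvalues |
| this note | cone condition | fundamental theorem of calculus, triangle and Cauchy-Schwarz inequalities, summation by parts |

In this note we construct no approximation space and never leave $D$. The idea is easiest to see for $s=1$. Let $V=(v_1,\dots,v_n)$ be orthonormal in $L^2(D)$. At any point $x$, the length $|V(x)|$ is the value $u(x)$ of a single combination $u$ of the $v_k$ with $L^2$-norm one. Hence

$$|V(x)|\le|V(x)-V(x+z)|+|u(x+z)|.$$

Squaring, averaging over $z$ in a cone of size $h$, and integrating over $x$ gives $n\le C(h^2\sum_k\|v_k\|_{H^1}^2+h^{-d})$. The choice $h\sim n^{-1/d}$ then produces the exponent in (1.1). For general $s$ only the order of the difference changes.

The complete proof of (1.1) consists of Lemmas 2.1, 3.1 and 3.2. Beyond elementary analysis, it uses only the existence of the singular value decomposition and the definition of $H^s(D)$ by interpolation. It gives the stronger bound on $\sum_n n^{2s/d}\lambda_n$, and it needs only the cone condition.

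The individual devices have precedents.

- Lower bounds for the total energy of orthonormal functions are familiar from Li and Yau [11], and from Lieb-Thirring inequalities on domains [5].
- Writing $|V(x)|$ as the value of one normalized function is the device behind Grothendieck's finite-dimensionality theorem [13, Theorem 5.2] and a lemma of P. Li [10].
- Our pointwise estimate is an analogue of Rumin's splitting into low and high frequencies [14, 12]. The Fourier cutoff is replaced by averaged differences, which are classical in approximation theory; see, e.g., [9].
- The summation by parts in Lemma 3.2 is the rearrangement argument of [8], attributed there to [4].

Our contribution is to combine them into a direct proof, which we have not found in the literature.

Section 2 fixes the notation and bounds finite differences. Section 3 proves the decay estimates for $H^s(D)$ and $\dot H^s(D)$, followed by the truncation estimate and two examples. Section 4 contains closing remarks.

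## 2 Preliminaries

Let $(\Omega,\mathrm dy)$ be a $\sigma$-finite measure space and let $D\subset\mathbb R^d$ be nonempty, bounded and open. Functions are real-valued. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$, and $|\cdot|$ for both the Euclidean norm and Lebesgue measure. We put $B_h=\{z\in\mathbb R^d:|z|<h\}$.

Every $\kappa\in L^2(\Omega\times D)$ has a singular value decomposition

$$\kappa(y,x)=\sum_n\sqrt{\lambda_n}\,\psi_n(y)\phi_n(x),\qquad\lambda_1\ge\lambda_2\ge\dots>0,$$

with $\{\psi_n\}$ orthonormal in $L^2(\Omega)$ and $\{\phi_n\}$ orthonormal in $L^2(D)$. If the sum is finite, the remaining $\lambda_n$ are set to zero. The $\lambda_n$ are the eigenvalues of the covariance operator of $\kappa$. Let $\kappa_M$ be the sum of the first $M$ terms. Orthonormality gives

$$\sqrt{\lambda_n}\,\phi_n=\int_\Omega\psi_n(y)\kappa(y,\cdot)\,\mathrm dy,\qquad\|\kappa-\kappa_M\|^2_{L^2(\Omega\times D)}=\sum_{n>M}\lambda_n.\tag{2.1}$$

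For $s=0$, all the decay estimates below follow from $\sum_n\lambda_n=\|\kappa\|^2_{L^2(\Omega\times D)}$. We therefore assume $s>0$ and put $m=\lceil s\rceil$.

As in [8], we set $\|v\|^2_{H^m(D)}=\sum_{|\alpha|\le m}\|\partial^\alpha v\|^2$ and define fractional orders by interpolation [1, Chapter 7]. Thus $H^s(D)$ is the Hilbert space $[L^2(D),H^m(D)]_{s/m}$. The interpolation property says that a linear map $T$ with $\|Tv\|\le a\|v\|$ on $L^2(D)$ and $\|Tv\|\le b\|v\|_{H^m(D)}$ on $H^m(D)$ satisfies

$$\|Tv\|\le a^{1-s/m}\,b^{s/m}\,\|v\|_{H^s(D)}.\tag{2.2}$$

In particular, $\|v\|\le\|v\|_{H^s(D)}$. For integer $s$ no interpolation is involved.

**Assumption 2.1** (Cone condition). *There are $\rho>0$ and $\theta\in(0,\pi/2)$ such that every $x\in D$ admits a unit vector $a_x$ with*

$$x+\Gamma_x\subset D,\qquad\Gamma_x:=\{z\in B_\rho:\ z\cdot a_x\ge|z|\cos\theta\}.$$

For $h\le\rho$ we then have $|\Gamma_x\cap B_h|=\gamma h^d$ with $\gamma=\gamma(d,\theta)>0$. The strong local Lipschitz condition of [8] implies Assumption 2.1 [1, Chapter 4]. Indeed, near the boundary one takes a narrow cone pointing away from the Lipschitz graph, and elsewhere any short cone.

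For $z\in\mathbb R^d$, define the $m$-th difference

$$\delta_zv(x)=\sum_{j=0}^m(-1)^j\binom mj v(x+jz)$$

if the closed segment $[x,x+mz]$ lies in $D$, and put $\delta_zv(x)=0$ otherwise. The admissible pairs $(x,z)$ form an open set. Hence $\delta_zv(x)$ is jointly measurable when $v$ is a Borel function.

**Lemma 2.1.** *With $C_1=2d^{s/2}$, we have $\|\delta_zv\|\le C_1|z|^s\|v\|_{H^s(D)}$ for all $v\in H^s(D)$ and $z\in\mathbb R^d$.*

*Proof.* Clearly $\|\delta_zv\|\le2^m\|v\|$. For $v\in H^m(D)$ and almost every $x$ with $[x,x+mz]\subset D$,

$$\delta_zv(x)=(-1)^m\int_{[0,1]^m}\big((z\cdot\nabla)^mv\big)\big(x+(t_1+\dots+t_m)z\big)\,\mathrm dt.$$

For smooth $v$ this is the fundamental theorem of calculus, applied $m$ times. The general case follows by mollifying in a neighbourhood of the segment. Hence $\|\delta_zv\|\le\|(z\cdot\nabla)^mv\|\le(\sqrt d\,|z|)^m\|v\|_{H^m(D)}$. Now apply (2.2) and use $2^{m-s}\le2$. ∎

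## 3 Eigenvalue decay and truncation error

We treat $H^s(D)$ first, since the case of $\dot H^s(D)$ will use the same two lemmas.

### 3.1 The case $\kappa\in L^2(\Omega,H^s(D))$

The main step shows that orthonormal functions cannot all have small Sobolev norm.

**Lemma 3.1.** *Under Assumption 2.1 there is $c=c(D,s)>0$ such that any $L^2(D)$-orthonormal functions $v_1,\dots,v_n\in H^s(D)$ satisfy*

$$E:=\sum_{k=1}^n\|v_k\|^2_{H^s(D)}\ge c\,n^{1+\frac{2s}{d}}.$$

*Proof.* Fix Borel representatives, put $V=(v_1,\dots,v_n):D\to\mathbb R^n$, and let $0<h\le\rho/m$.

Fix $x\in D$ and choose a unit vector $e\in\mathbb R^n$ with $e\cdot V(x)=|V(x)|$. By orthonormality, the function $u=e\cdot V$ has $\|u\|=1$. For $z\in Z:=\Gamma_x\cap B_h$, the segment $[x,x+mz]$ lies in $D$. Since $|\delta_zu(x)|\le|\delta_zV(x)|$, the definition of $\delta_z$ gives

$$|V(x)|=u(x)\le|\delta_zV(x)|+\sum_{j=1}^m\binom mj|u(x+jz)|.$$

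Each function $z\mapsto u(x+jz)$ has norm at most $j^{-d/2}\|u\|\le1$ in $L^2(Z)$, so the last sum has norm at most $2^m$. Squaring and integrating over $z\in Z$, we find

$$\gamma h^d\,|V(x)|^2\le2\int_{B_h}|\delta_zV(x)|^2\,\mathrm dz+2\cdot4^m.\tag{3.1}$$

Neither $e$ nor $\Gamma_x$ appears in (3.1). We integrate it over $x\in D$. By $\int_D|V|^2=n$ and Lemma 2.1,

$$\gamma h^d\,n\le2|B_1|C_1^2\,h^{d+2s}E+2\cdot4^m|D|.$$

Thus, with a constant $K=K(D,s)$,

$$n\le K\big(h^{2s}E+h^{-d}\big).\tag{3.2}$$

We may take $K\ge(m/\rho)^{2s}$. Then (3.2) also holds for $h>\rho/m$, because $E\ge n$. The choice $h=(2K/n)^{1/d}$ gives $E\ge(n/(2K))^{1+2s/d}$. ∎

The next lemma turns such a lower bound into decay of the singular values.

**Lemma 3.2.** *Let $H$ be a Hilbert space continuously embedded in $L^2(D)$, and let $c,p>0$. Suppose that*

$$\sum_{k=1}^n\|v_k\|_H^2\ge c\sum_{k=1}^nk^p\tag{3.3}$$

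*for all $n$ and all $L^2(D)$-orthonormal $v_1,\dots,v_n\in H$. Then every $\kappa\in L^2(\Omega,H)$ satisfies, for all $n\ge1$,*

$$\frac{n^{1+p}}{1+p}\,\lambda_n\le\sum_{k=1}^\infty k^p\lambda_k\le\frac1c\,\|\kappa\|^2_{L^2(\Omega,H)}.$$

*Proof.* The first inequality holds because $\lambda_k\ge\lambda_n$ for $k\le n$ and $\sum_{k\le n}k^p\ge n^{1+p}/(1+p)$.

For the second, take any $M$ with $\lambda_M>0$. The integral in (2.1) converges in $H$, so $\phi_1,\dots,\phi_M\in H$. By (2.1) and the orthonormality of the $\psi_k$,

$$(\kappa,\kappa_M)_{L^2(\Omega,H)}=\sum_{k=1}^M\lambda_k\|\phi_k\|_H^2=\|\kappa_M\|^2_{L^2(\Omega,H)}.$$

By the Cauchy-Schwarz inequality, this number is at most $\|\kappa\|^2_{L^2(\Omega,H)}$. The partial sums $S_n=\sum_{k\le n}(\|\phi_k\|_H^2-ck^p)$ are nonnegative by (3.3), so

$$\sum_{k=1}^M\lambda_k\big(\|\phi_k\|_H^2-ck^p\big)=\lambda_MS_M+\sum_{n=1}^{M-1}(\lambda_n-\lambda_{n+1})S_n\ge0.$$

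Hence $c\sum_{k\le M}k^p\lambda_k\le\|\kappa\|^2_{L^2(\Omega,H)}$ for every such $M$. ∎

The main theorem follows at once.

**Theorem 3.1.** *Let $D$ satisfy Assumption 2.1. There is $C=C(D,s)$ such that every $\kappa\in L^2(\Omega,H^s(D))$ satisfies*

$$\sum_{n=1}^\infty n^{\frac{2s}{d}}\lambda_n\le C\,\|\kappa\|^2_{L^2(\Omega,H^s(D))}.$$

*That is, $\{\lambda_n\}$ lies in the Lorentz space $\ell_{\frac{d}{d+2s},1}$. Moreover, for all $n\ge1$,*

$$\lambda_n\le\Big(1+\frac{2s}{d}\Big)\,C\,\|\kappa\|^2_{L^2(\Omega,H^s(D))}\,n^{-1-\frac{2s}{d}}.$$

*Proof.* Put $p=2s/d$. Since $n^{1+p}\ge\sum_{k\le n}k^p$, Lemma 3.1 gives (3.3) for $H=H^s(D)$. Apply Lemma 3.2 and set $C=1/c$. ∎

This proves (1.1) for every bounded Lipschitz domain and every real $s\ge0$, with a constant independent of $\Omega$.

### 3.2 The case $\kappa\in L^2(\Omega,\dot H^s(D))$

We now recover [8, Theorem 3.1] together with its constant. The Weyl-type bound quoted there is itself a consequence of Lemma 3.1.

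Let $(\nu_j,\xi_j)$ be the eigenpairs of $-\Delta$ on $D$ with a Dirichlet, Neumann or Robin condition, the Robin coefficient being nonnegative. As in [8], the operator is taken to be invertible, so in the Neumann case we remove its kernel. We use that the $\xi_j\in H^1(D)$ are orthonormal in $L^2(D)$ and that

$$0<\nu_1\le\nu_2\le\cdots,\qquad\|\nabla\xi_j\|^2\le\nu_j.$$

The Hilbert space $\dot H^s(D)$ consists of those $v$ in the closed span of the $\xi_j$ in $L^2(D)$ for which

$$\|v\|^2_{\dot H^s(D)}:=\sum_j\nu_j^s\,(v,\xi_j)^2<\infty.$$

We put $w=\inf_{j\ge1}\nu_j\,j^{-2/d}$.

**Theorem 3.2.** *Let $D$ satisfy Assumption 2.1. Then $w>0$, and for the Dirichlet condition $w\ge c(d)\operatorname{diam}(D)^{-2}$ with $c(d)>0$. Every $\kappa\in L^2(\Omega,\dot H^s(D))$ satisfies*

$$\sum_{n=1}^\infty n^{\frac{2s}{d}}\lambda_n\le w^{-s}\|\kappa\|^2_{L^2(\Omega,\dot H^s(D))},\qquad\lambda_n\le\Big(1+\frac{2s}{d}\Big)w^{-s}\|\kappa\|^2_{L^2(\Omega,\dot H^s(D))}\,n^{-1-\frac{2s}{d}}.$$

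*Proof.* Lemma 3.1 with smoothness one, applied to $\xi_1,\dots,\xi_n$, gives

$$c(D,1)\,n^{1+2/d}\le\sum_{j=1}^n(1+\nu_j)\le n\,(1+\nu_1^{-1})\,\nu_n.$$

Hence $w\ge c(D,1)/(1+\nu_1^{-1})>0$.

In the Dirichlet case, $w\operatorname{diam}(D)^2$ is invariant under dilations and translations. We may thus assume $\operatorname{diam}(D)=1$ and $D\subset Q:=(0,1)^d$. Continued by zero, the $\xi_j$ lie in $H_0^1(Q)$. Integration along the first coordinate gives $1=\|\xi_1\|^2\le\|\partial_1\xi_1\|^2\le\nu_1$. The preceding argument, carried out on $Q$, now yields $w\ge c(Q,1)/2$.

It remains to verify (3.3), for which we use Ky Fan's argument [3]. Let $v_1,\dots,v_n\in\dot H^s(D)$ be orthonormal in $L^2(D)$, and put $t_j=\sum_{k\le n}(v_k,\xi_j)^2$. Then $0\le t_j\le1$ by Bessel's inequality, and $\sum_jt_j=n$. Therefore

$$\sum_{k=1}^n\|v_k\|^2_{\dot H^s(D)}-\sum_{j=1}^n\nu_j^s=\sum_{j\le n}(\nu_n^s-\nu_j^s)(1-t_j)+\sum_{j>n}(\nu_j^s-\nu_n^s)\,t_j\ge0.$$

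Since $\nu_j^s\ge w^sj^{2s/d}$, Lemma 3.2 applies with $c=w^s$ and $p=2s/d$. ∎

**Remark 3.1.** The constant in [8, Theorem 3.1] is $C_{\rm em}C_{\rm weyl}^{-s}\operatorname{diam}(D)^{2s}$. There $C_{\rm weyl}$ is a constant with $w\ge C_{\rm weyl}\operatorname{diam}(D)^{-2}$, and $C_{\rm em}$ is the constant of the embedding $\ell_{\frac{d}{d+2s},1}\hookrightarrow\ell_{\frac{d}{d+2s},\infty}$. The sequences $(1,\dots,1,0,\dots)$ show that $C_{\rm em}\ge1+2s/d$, so the constant in Theorem 3.2 is no larger.

For Robin conditions, any valid constant must also depend on the Robin coefficient. Indeed, $\kappa(y,x)=\psi(y)\xi_1(x)$ with normalized $\psi$ has $\lambda_1=1$ and $\|\kappa\|^2_{L^2(\Omega,\dot H^s(D))}=\nu_1^s$, and $\nu_1$ tends to zero with that coefficient.

### 3.3 Truncation error estimate and examples

The weighted sums give the truncation estimate of [8, Theorem 3.3] directly.

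**Theorem 3.3.** *Let $D$ satisfy Assumption 2.1, let $\kappa\in L^2(\Omega,H^s(D))$, and let $C$ be as in Theorem 3.1. Then, for all $M\ge1$,*

$$\|\kappa-\kappa_M\|_{L^2(\Omega\times D)}\le\sqrt C\,\|\kappa\|_{L^2(\Omega,H^s(D))}\,(M+1)^{-\frac sd}.$$

*In the setting of Theorem 3.2, the same holds with $\dot H^s(D)$ in place of $H^s(D)$ and $C=w^{-s}$.*

*Proof.* Combine (2.1) with $\sum_{n>M}\lambda_n\le(M+1)^{-2s/d}\sum_nn^{2s/d}\lambda_n$ and apply Theorem 3.1 or Theorem 3.2. ∎

The first example is the standard check that the rates cannot be improved. The second is a domain outside the hypotheses of [8].

**Example 3.1.** Suppose that $L^2(\Omega)$ is infinite-dimensional, and let $\psi_1,\dots,\psi_n$ be orthonormal in it. Place $n$ disjoint balls of radius comparable to $n^{-1/d}$ in $D$. Let $v_1,\dots,v_n$ be $L^2$-normalized rescalings of a fixed smooth bump function, supported in these balls. The interpolation inequality for norms gives

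$$\|v_k\|_{H^s(D)}\le\|v_k\|^{1-s/m}\|v_k\|_{H^m(D)}^{s/m}=\mathcal O(n^{s/d}).$$

The function $\kappa=\sum_{k\le n}\psi_k(y)v_k(x)$ has $\lambda_1=\dots=\lambda_n=1$ and $\|\kappa\|^2_{L^2(\Omega,H^s(D))}=\mathcal O(n^{1+2s/d})$. So for each $n$ the bound on $\lambda_n$ in Theorem 3.1 is attained up to a constant factor. Taking $n=2M$ shows the same for the $H^s$ bound in Theorem 3.3.

**Example 3.2.** The slit disc $D=B_1\setminus([0,1)\times\{0\})\subset\mathbb R^2$ is a union of three open half-discs, so it satisfies Assumption 2.1. In polar coordinates with $0<\vartheta<2\pi$, the function $r\vartheta$ belongs to $H^1(D)$ and jumps across the slit. Hence there is no extension operator $H^1(D)\to H^1(\mathbb R^2)$. Theorems 3.1 and 3.3 apply nevertheless.

## 4 Concluding remarks

On bounded open sets with the cone condition, the decay and truncation estimates of [8] follow from the pointwise inequality (3.1) and a summation by parts. Each part of the exponent $1+2s/d$ has a visible source. The term $1$ comes from $\int_D|V|^2=n$, the factor $2s$ from the size of a finite difference, and the divisor $d$ from the volume of a cone.

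The constant in Theorem 3.1 can be read off from the proof of Lemma 3.1:

$$C=(2K)^{1+\frac{2s}{d}},\qquad K=\max\Big\{\frac{8d^s|B_1|}{\gamma},\ \frac{2\cdot4^m|D|}{\gamma},\ \Big(\frac m\rho\Big)^{2s}\Big\}.$$

It depends on the domain only through its volume and the height and opening of the cone, whereas the constant in [8, Theorem 3.2] contains the norm of an extension operator. We have not tried to optimize it.

## References

[1] R. Adams and J. Fournier. *Sobolev Spaces*. Second edition, Elsevier/Academic Press, Amsterdam, 2003.

[2] M. Sh. Birman and M. Z. Solomyak. Estimates of singular numbers of integral operators. *Russian Math. Surveys*, 32(1):15–89, 1977.

[3] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Nat. Acad. Sci. U.S.A.*, 35:652–655, 1949.

[4] C. Foias, O. Manley, and L. Sirovich. Empirical and Stokes eigenfunctions and the far-dissipative turbulent spectrum. *Phys. Fluids A*, 2(3):464–467, 1990.

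[5] J.-M. Ghidaglia, M. Marion, and R. Temam. Generalization of the Sobolev-Lieb-Thirring inequalities and applications to the dimension of attractors. *Differential Integral Equations*, 1(1):1–21, 1988.

[6] M. Griebel and H. Harbrecht. Singular value decomposition versus sparse grids: refined complexity estimates. *IMA J. Numer. Anal.*, 39(4):1652–1671, 2019.

[7] M. Griebel and H. Harbrecht. Analysis of tensor approximation schemes for continuous functions. arXiv:1903.04234, 2019.

[8] M. Griebel and G. Li. On the decay rate of the singular values of bivariate functions. INS Preprint No. 1702, Universität Bonn, November 2017.

[9] H. Johnen and K. Scherer. On the equivalence of the $K$-functional and moduli of continuity and some applications. In *Constructive Theory of Functions of Several Variables*, Lecture Notes in Math. 571, pages 119–140. Springer, 1977.

[10] P. Li. On the Sobolev constant and the $p$-spectrum of a compact Riemannian manifold. *Ann. Sci. École Norm. Sup. (4)*, 13(4):451–468, 1980.

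[11] P. Li and S.-T. Yau. On the Schrödinger equation and the eigenvalue problem. *Comm. Math. Phys.*, 88(3):309–318, 1983.

[12] P. T. Nam. Direct methods to Lieb-Thirring kinetic inequalities. arXiv:2012.12045, 2020.

[13] W. Rudin. *Functional Analysis*. Second edition, McGraw-Hill, New York, 1991.

[14] M. Rumin. Balanced distribution-energy inequalities and related entropy bounds. *Duke Math. J.*, 160(3):567–597, 2011.

[15] F. Smithies. The eigen-values and singular values of integral equations. *Proc. London Math. Soc. (2)*, 43:255–279, 1937.

[16] A. V. Sobolev. Eigenvalue estimates for the one-particle density matrix. arXiv:2008.10935, 2020.
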